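\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Convergence of SGD in GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Kontonis, Liu and Tzamos:
Nested Stochastic Gradient Descent-Ascent on the standard GAN loss learns a
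partially invertible one-layer network to total variation distance $\eps$ from
$\wt O(d^2/\eps^2)$ samples.

The proof uses one inequality for each player. For the Discriminator, an
exponential moment of the loss is bounded by a Hellinger affinity. For the
Generator, each update has rank one, and completing a square shows that it
lowers the Kullback--Leibler divergence up to the squared error of the
Discriminator. The argument also reduces the number of gradient updates from
$\wt O(d^4/\eps^6)$ to $\wt O(d^3/\eps^2)$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A Generative Adversarial Network (GAN) \cite{Goodfellow} fits a Generator
distribution $\mathcal G$ to a target $\mathcal T$ by running stochastic
gradient methods on the game
\[
\min_{\mathcal G}\max_{D}\;
\E_{x\sim\mathcal T}\log D(x)+\E_{y\sim\mathcal G}\log(1-D(y)).
\]
Global guarantees for this procedure are rare. Kontonis, Liu and Tzamos
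\cite{KLT} gave one for a large class of one-layer Generators, with a nearly
optimal number of samples.

Their proof, the only one we know of, treats training as bilevel optimization.
For the inner problem it uses the Carbery--Wright inequality \cite{CW}, a mass
comparison from truncated statistics \cite{DGTZ}, hypercontractivity, and an
extension of the high-probability SGD bound of \cite{HLR} through a generalized
Freedman inequality. For the outer problem it uses Danskin's theorem,
second-derivative estimates, an analysis of biased non-convex projected SGD, and
a study of interior and boundary stationary points. We show that a few direct
computations can replace all of these.

\subsection{Our Contribution}

\paragraph{Model.}
Let $\phi:\R^d\to\R^d$ be a known activation, and let $p(W,\phi)$ be the law of
$\phi(Wz)$ for $z\sim\mathcal N(0,I)$. We observe samples from $p(W_*,\phi)$ for
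an unknown $W_*\in\R^{d\times d}$.

\begin{definition}[Partially Invertible Network \cite{KLT}]
The pair $(W_*,\phi)$ is \emph{partially invertible} if $\phi$ is invertible on
a set $T$ with $\Pr[W_*z\in T]\ge\alpha$, for a constant $\alpha>0$.
\end{definition}

As in the proofs of \cite{KLT}, invertibility on $T$ means that $\phi(u)$
determines whether $u\in T$, and determines $u$ when it is.

\begin{theorem}\label{thm:main}
Let $(W_*,\phi)$ be partially invertible, let $\eps\in(0,1)$, and suppose that
\[
\max\bigl(\|W_*W_*^\top-I\|_F,\ \|(W_*W_*^\top)^{-1}-I\|_F\bigr)<c .
\]
Algorithm~\ref{alg} draws $\wt O_c(d^2/\eps^2)$ samples from $p(W_*,\phi)$ and
makes $\wt O_c(d^4/\eps^6)$ gradient updates. With probability at least $99\%$,
its last iterate $\wt W$ satisfies
$\dtv\bigl(p(W_*,\phi),p(\wt W,\phi)\bigr)\le\eps$.
With the smallest number of rounds allowed in \eqref{eq:params}, it makes only
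$\wt O_c(d^3/\eps^2)$ updates.
\end{theorem}

Apart from its last sentence, this is Theorem~1 of \cite{KLT}.
Algorithm~\ref{alg} is their Nested Stochastic Gradient Descent-Ascent: each
round restarts the Discriminator, trains it in one pass over the same real
samples, and then updates the Generator on a single sample. Their pseudocode
does not fix step sizes or projections. We use constant steps, give the bias of
the Discriminator a step $d$ times that of its weights, and project only the
Discriminator. These choices differ from those in their analysis, which needs a
correction at this point (Remark~\ref{rem:choices}).

\subsection{Related Work}

The model, the Discriminator and the algorithm are due to \cite{KLT}. So is the
idea of using anti-concentration to show that samples in $T$ carry enough
information, which goes back to work on truncated Gaussians \cite{DGTZ}. Both
papers obtain it from \cite{CW}. We need only quadratic forms, and for these the
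classical characteristic function method \cite{Esseen} suffices. For
Wasserstein GANs, Lei et al.\ \cite{LLDD} analyze one-layer Generators with
coordinatewise activations.

That a Generator following a logistic Discriminator decreases a
Kullback--Leibler divergence is known in function space. See Johnson and Zhang
\cite{JZ} and, closest to our argument, Yi, Zhu and Liu \cite{YZL}, who treat
continuous time and an exact density ratio, without rates. If the Discriminator
is exact and the weight $w$ in \eqref{eq:gen} is replaced by $1$, the update
becomes the path-derivative estimator of variational inference \cite{RWD}, whose
geometric convergence was proved in \cite{KMG}. Lemma~\ref{lem:gen} is a version
of these ideas that allows truncation and an inexact Discriminator.

Training the Discriminator is a form of noise-contrastive estimation \cite{GH}.
Bounding the square root of a likelihood ratio by a Hellinger affinity is a
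standard device in density estimation \cite{BC,Zhang}, also used for adaptively
collected data \cite{AKKS}. We apply it along the iterates of SGD.

\section{Preliminaries and Notation}

We write $|u|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and
$\|\cdot\|_F$ for the operator and Frobenius norms. Put $\Sigma=W_*W_*^\top$; its
eigenvalues lie in $[1/(1+c),1+c]$. Let $q_W$ denote both $\mathcal N(0,WW^\top)$
and its density, and put $q_*=q_{W_*}$. We use Pinsker's inequality
$\dtv\le\sqrt{\KL/2}$ and the formula
\begin{equation}\label{eq:kl}
\KL(q_W\|q_U)=\tfrac12\|U^{-1}W\|_F^2-\log|\det(U^{-1}W)|-\tfrac d2 .
\end{equation}

Constants hidden by $\lesssim$, $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$
and $\alpha$. Set
\[
L=\lceil C_0\log(2d/\eps)\rceil,\qquad \delta=\eps/L,
\]
where $C_0=C_0(c,\alpha)$ is chosen last and is large relative to all these
constants. A quantity is \emph{negligible} if it is at most $e^{-\Omega(L)}$. It
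stays negligible when multiplied by a fixed power of $dL/\eps$. A vector $u$ is
\emph{short} if $|u|^2\le dL$. If $\|W\|_2\lesssim1$, a union bound over
coordinates shows that a sample from $q_W$ is short except with negligible
probability.

\section{Technical Overview}

\subsection{Discriminator Design}

The Discriminator has parameters $\theta=(A,b)$, with $A$ symmetric and $b\in\R$.
Let $h_\theta(u)=u^\top Au+b$ and $\sigma(s)=1/(1+e^{-s})$. On the sample
$\phi(u)$ it outputs
\[
D_\theta(u)=\begin{cases}\sigma(h_\theta(u)),&u\in T,\\ 1/2,&u\notin T.\end{cases}
\]
This value and all the updates below are determined by $\phi(u)$, so we may
describe samples by their pre-activations $u$. The objective on a real sample $x$
and a generated sample $y$ is
\[
\ell(\theta;x,y)=\log D_\theta(x)+\log(1-D_\theta(y)),
\]
which is concave in $\theta$. We use the Hilbert norm and the convex set
\[
\|\theta\|^2=\|A\|_F^2+b^2/d,\qquad
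\Q=\{\theta:\ \|A\|_F\le R,\ |b+\tr A|\le R\},
\]
with $R=R(c)$ fixed in Section~\ref{sec:proj}. Let $\Pi_\Q$ be the projection in
this norm. It rescales the traceless part of $A$, so computing it is a convex
problem in three variables. The gradient of $\ell$ in this norm is
$g=(\nabla_A\ell,\ d\,\partial_b\ell)$. It is a combination of $(xx^\top,d)$ and
$(yy^\top,d)$ with coefficients in $[-1,1]$, so
\begin{equation}\label{eq:gradnorm}
\|g(\theta;x,y)\|\le3dL\qquad\text{if $x$ and $y$ are short.}
\end{equation}

The Generator draws $z\sim\mathcal N(0,I)$ and either ascends $\log D_\theta(Wz)$,
as in the pseudocode of \cite{KLT}, or descends $\log(1-D_\theta(Wz))$, as in
their analysis. As there, membership in $T$ is held fixed when differentiating.
With $v=Wz$, the update is
\begin{equation}\label{eq:gen}
W'=W+2\gamma w\,Avz^\top,\qquad w=\1_T(v)\,\sigma(\mp h_\theta(v)),
\end{equation}
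and our proof covers both signs. The sample size $k$, the number of rounds $M$
and the step sizes are
\begin{equation}\label{eq:params}
k=\lceil d^2L^6/\eps^2\rceil,\qquad dL^3\le M\le d^2L^3/\eps^4,\qquad
\eta=L/k,\qquad\gamma=L/M .
\end{equation}

\begin{algorithm}[H]
\caption{Nested Stochastic Gradient Descent-Ascent}\label{alg}
\begin{algorithmic}[1]
\State Set $W=I$ and draw real samples $\phi(x_1),\dots,\phi(x_k)$ from $p(W_*,\phi)$.
\For{$t=1,\dots,M$}
  \State Draw a fresh $\theta$ from any fixed distribution on $\Q$.
  \State Draw fresh samples $\phi(y_1),\dots,\phi(y_k)$ from $p(W,\phi)$.
  \For{$j=1,\dots,k$}
    \State $\theta\gets\Pi_\Q\bigl(\theta+\eta\,g(\theta;x_j,y_j)\bigr)$
  \EndFor
  \State Draw a fresh $z\sim\mathcal N(0,I)$ and update $W$ by \eqref{eq:gen}.
\EndFor
\State \Return $W$
\end{algorithmic}
\end{algorithm}

\begin{remark}[The norm and the set $\Q$]\label{rem:choices}
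The analysis in \cite{KLT} uses one step size for $A$ and $b$, together with the
constraint $|b|\le\mathrm{poly}(c)$. Two examples with $\phi(u)=u$ show why we do
not. If $W=W_*=I$, the second derivative of $\E\ell$ at $\theta=0$ in the
direction $(I/d,-1)$ is $-\frac12\E(|z|^2/d-1)^2=-1/d$. So the dimension-free
strong concavity asserted in their Lemma~2 fails in the unweighted norm. If $W=I$
and $\Sigma=(1+c/(2\sqrt d))I$, the optimal bias is
$-\frac12\log\det\Sigma\sim-c\sqrt d/4$, which violates their constraint for
large $d$. We make no claim about that implementation.
\end{remark}

\subsection{Roadmap of the Proof}

We follow the potential
\[
V(W)=\KL(q_W\|q_*)\qquad\text{on the set}\qquad \K=\{W:\ V(W)\le c^2+1\},
\]
with $V(W)=\infty$ for singular $W$. The log density ratio $\log(q_*/q_W)$ equals
$h_{\theta_W}$, where $\theta_W=(A_W,b_W)$ is given by
\[
A_W=\tfrac12\bigl((WW^\top)^{-1}-\Sigma^{-1}\bigr),\qquad
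b_W=\log|\det W|-\tfrac12\log\det\Sigma .
\]
For a fixed $W\in\K$, the inner loop recovers $A_W$ from short samples except
with probability $e^{-d^2L^2}$. This is small enough for a union bound over a net
of Generators, which we need because $W$ depends on the reused real samples.
Given an accurate $A$, a Generator step multiplies $V$ by $1-\Omega(\gamma)$ in
expectation, up to an error $O(\gamma\delta^2)$. These errors add up to
$O(\eps^2/L)$, so $W$ stays in $\K$ without being projected.

\section{Convergence of GANs}

\subsection{Projection Set}\label{sec:proj}

\begin{lemma}[Bounds on $\K$]\label{lem:K}
We have $V(I)\le c^2$. For all $W,U\in\K$,
\[
\|W\|_2,\ \|W^{-1}\|_2,\ \|A_W\|_F,\ |b_W+\tr A_W|\lesssim1
\qquad\text{and}\qquad \KL(q_W\|q_U)\lesssim\|A_W-A_U\|_F^2 .
\]
In particular $V(W)\lesssim\|A_W\|_F^2$, since $W_*\in\K$ and $A_{W_*}=0$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $W^\top\Sigma^{-1}W=I-2W^\top A_WW$. By
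\eqref{eq:kl}, $2V(W)=\sum_i(\lambda_i-1-\log\lambda_i)$. The terms are
nonnegative, so each is $O(1)$. Hence $1\lesssim\lambda_i\lesssim1$, and then
$\sum_i(\lambda_i-1)^2\lesssim V(W)\lesssim1$. This gives the first three bounds.
Again by \eqref{eq:kl},
\[
\KL(q_W\|q_U)+\KL(q_U\|q_W)=\tfrac12\|W^{-1}U-W^\top U^{-\top}\|_F^2
=2\|W^\top(A_W-A_U)U\|_F^2 .
\]
This gives the bound on $\KL$, and also
$V(I)\le\frac12\tr[(\Sigma-I)(I-\Sigma^{-1})]\le c^2$. Finally,
$b_W+\tr(A_W\Sigma)=\KL(q_*\|q_W)=O(1)$ and
$|\tr(A_W(\Sigma-I))|\le c\|A_W\|_F$, which gives the fourth bound.
\end{proof}

Fix $R=R(c)$ so that $\theta_W\in\Q$ for all $W\in\K$. Since
$|\tr A|\le\sqrt d\,\|A\|_F$ and $|\tr(A(\Sigma-I))|\le c\|A\|_F$, every
$\theta\in\Q$ satisfies
\begin{equation}\label{eq:Q}
\|\theta\|\lesssim1,\qquad
\E_{q_*}h_\theta^2=(b+\tr(A\Sigma))^2+2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\lesssim1 .
\end{equation}
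The mass of $T$ enters only through the next lemma, which serves both players.

\begin{lemma}[A good part of $T$]\label{lem:good}
Let $W\in\K$ and $\theta\in\Q$, and let $\xi=(B,\beta)$ with $B$ symmetric. There
is a set $G\subseteq T$ with $q_*(G),q_W(G)\gtrsim1$ on which
$|h_\theta|,|h_{\theta_W}|\lesssim1$ and $|h_\xi|\gtrsim\|\xi\|$.
\end{lemma}

\begin{proof}
It suffices that each of the three inequalities fails with $q_*$-probability at
most $\alpha/4$. The part $G$ of $T$ where all three hold then has
$q_*(G)\ge\alpha/4$, and $q_W=e^{-h_{\theta_W}}q_*\gtrsim q_*$ on $G$. For the two
upper bounds, use \eqref{eq:Q} and Markov's inequality.

Under $q_*$, the variable $h_\xi$ has the law of $\beta+\sum_j\nu_jz_j^2$, where
$\nu$ is the vector of eigenvalues of $\Sigma^{1/2}B\Sigma^{1/2}$. Note that
$\|\xi\|\lesssim|\nu|+|\beta|/\sqrt d$ and
$\E|\sum_j\nu_jz_j^2|\le\sqrt d\,|\nu|$. If $|\beta|\ge8\sqrt d\,|\nu|/\alpha$,
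Markov's inequality gives $|h_\xi|\ge|\beta|/2\gtrsim\|\xi\|$ except with
probability $\alpha/4$. Otherwise $\nu\ne0$ and $\|\xi\|\lesssim|\nu|$. In this
case we use
\[
|\E e^{i\tau h_\xi}|=\prod_j(1+4\tau^2\nu_j^2)^{-1/4}\le(2|\tau||\nu|)^{-1/2}.
\]
Averaging over an independent $\tau\sim\mathcal N(0,1)$, for which
$\E|\tau|^{-1/2}<\infty$, gives
\[
\Pr[|h_\xi|\le s]\le\sqrt e\;\E e^{-h_\xi^2/(2s^2)}
=\sqrt e\;\E e^{i\tau h_\xi/s}\lesssim\sqrt{s/|\nu|}.
\]
Take $s$ to be a small constant times $|\nu|$.
\end{proof}

\subsection{Training the Discriminator}

\begin{proposition}[Accuracy of the Discriminator]\label{prop:disc}
In each round of Algorithm~\ref{alg}, the probability that $W\in\K$ and the inner
loop ends with $\|A-A_W\|_F>\delta$ is negligible.
\end{proposition}

One inequality supplies both the drift and the concentration of the iterates.

\begin{lemma}[Exponential moment]\label{lem:exp}
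There is a constant $\mu\in(0,1/4]$ such that for all $W\in\K$ and $\theta\in\Q$,
and independent $x\sim q_*$ and $y\sim q_W$,
\[
\E\exp\Bigl(\tfrac12\bigl[\ell(\theta;x,y)-\ell(\theta_W;x,y)\bigr]\Bigr)
\le\exp\bigl(-\mu\|\theta-\theta_W\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Write $D=D_\theta$, $D_*=D_{\theta_W}$ and $m=(q_*+q_W)/2$. The left side is the
product of $\int q_*\sqrt{D/D_*}$ and $\int q_W\sqrt{(1-D)/(1-D_*)}$. On $T$ we
have $q_*=2mD_*$ and $q_W=2m(1-D_*)$, and off $T$ we have $D=D_*$. So by the
AM--GM inequality, the square root of the product is at most
\[
\int m\Bigl(\sqrt{DD_*}+\sqrt{(1-D)(1-D_*)}\Bigr)
\le1-\frac12\int m\bigl(\sqrt D-\sqrt{D_*}\bigr)^2 .
\]
Take $G$ from Lemma~\ref{lem:good} with $\xi=\theta-\theta_W$. The derivative of
$\sqrt\sigma$ is bounded away from zero on bounded intervals, so
$|\sqrt D-\sqrt{D_*}|\gtrsim|h_\xi|\gtrsim\|\xi\|$ on $G$. As $m(G)\gtrsim1$, the
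last integral is $\gtrsim\|\xi\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
The output $A$ of the inner loop is a function of its input $(\theta_0,X,Y)$: the
initial parameters, the real samples and the generated samples. For $U\in\K$,
call an input \emph{$U$-bad} if all $2k$ samples are short and
$\|A-A_U\|_F>\delta/2$. Let $\pi_U(X)$ be the probability of this over $\theta_0$
and $Y\sim q_U^{\otimes k}$.

\emph{A fixed Generator.} We claim that $\E_X\pi_U(X)\le e^{-d^2L^2}$. Run the
inner loop on independent $\theta_0$, $X\sim q_*^{\otimes k}$ and
$Y\sim q_U^{\otimes k}$, with iterates $\theta_j$ and gradients $g_j$. Put
$\Delta_j=\theta_j-\theta_U$, $\rho=1-4\mu\eta\in[0,1]$ and
\[
Z_j=\tfrac12\bigl[\ell(\theta_{j-1};x_j,y_j)-\ell(\theta_U;x_j,y_j)\bigr]
+\mu\|\Delta_{j-1}\|^2,\qquad Z=\sum_{j=1}^k\rho^{k-j}Z_j .
\]
By Lemma~\ref{lem:exp}, $e^{Z_j}$ has mean at most $1$ given the first $j-1$
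steps. By Jensen's inequality, so does $e^{\rho^{k-j}Z_j}$. Hence $\E e^Z\le1$,
and $Z\le d^2L^2$ except with probability $e^{-d^2L^2}$.

Projection onto $\Q$ does not increase the distance to $\theta_U$, and $\ell$ is
concave, so
\[
\|\Delta_j\|^2\le\|\Delta_{j-1}\|^2+2\eta\langle g_j,\Delta_{j-1}\rangle+\eta^2\|g_j\|^2
\le\rho\|\Delta_{j-1}\|^2+4\eta Z_j+\eta^2\|g_j\|^2 .
\]
If $Z\le d^2L^2$ and all samples are short, then unrolling this and using
\eqref{eq:gradnorm}, \eqref{eq:params} and \eqref{eq:Q} gives
\[
\|\Delta_k\|^2\le e^{-4\mu L}\|\Delta_0\|^2+4\eta Z+\frac{9\eta d^2L^2}{4\mu}
\lesssim\frac{\delta^2}{L}.
\]
Thus $\|\Delta_k\|\le\delta/2$, which proves the claim.

\emph{The actual Generator.} Choose a maximal set $\mathcal U\subseteq\K$ whose
matrices $A_U$ are $e^{-L}$-separated in Frobenius norm. Comparing volumes gives
$|\mathcal U|\le(1+2Re^L)^{d^2}\le e^{2d^2L}$. Condition on $X$ and on all earlier
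rounds, and suppose $W\in\K$. Pick $U\in\mathcal U$ with
$\|A_W-A_U\|_F\le e^{-L}\le\delta/2$. If all samples are short and
$\|A-A_W\|_F>\delta$, then the input is $U$-bad. The conditional law of $Y$ is
$q_W^{\otimes k}$. By Lemma~\ref{lem:K} and Pinsker's inequality, it is within
$O(\sqrt k\,e^{-L})$ of $q_U^{\otimes k}$ in total variation. So the input is
$U$-bad with conditional probability at most
\[
\sum_{U'\in\mathcal U}\pi_{U'}(X)+O(\sqrt k\,e^{-L}).
\]
This bound does not involve $W$, and by the claim its expectation is negligible.
So is the probability that $W\in\K$ and some sample is not short.
\end{proof}

\subsection{Training the Generator}

\begin{lemma}[One Generator step]\label{lem:gen}
Let $W\in\K$ and $\theta=(A,b)\in\Q$, and let $v$, $w$ and $W'$ be as in
\eqref{eq:gen}. If $v$ is short, then
\begin{equation}\label{eq:step}
V(W')\le V(W)-2\gamma w|A_Wv|^2+2\gamma|(A-A_W)v|^2 .
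\end{equation}
Moreover, $\E_z\bigl[2w|A_Wv|^2\,\1\{v\text{ is short}\}\bigr]\ge\kappa V(W)$ for a
constant $\kappa\in(0,1]$.
\end{lemma}

\begin{proof}
Write $W'=W+rz^\top$ with $r=2\gamma wAv$. Then $\det W'=(1+s)\det W$, where
$s=z^\top W^{-1}r=r^\top(WW^\top)^{-1}v$. Since $v$ is short,
\[
|s|\lesssim|r||z|\lesssim\gamma|z|^2\lesssim\gamma dL\le1/L .
\]
In particular $|s|\le1/2$, so $-\log(1+s)\le-s+s^2$. By \eqref{eq:kl},
\begin{align*}
V(W')-V(W)&=r^\top\Sigma^{-1}v+\tfrac12|z|^2\,r^\top\Sigma^{-1}r-\log(1+s)\\
&\le-2r^\top A_Wv+O(|z|^2|r|^2)\\
&\le2\gamma w\bigl(-2\langle Av,A_Wv\rangle+|Av|^2\bigr)\\
&=2\gamma w\bigl(|(A-A_W)v|^2-|A_Wv|^2\bigr),
\end{align*}
where the third line uses $\gamma w|z|^2\lesssim1/L$. As $0\le w\le1$, this proves
\eqref{eq:step}.

For a row $a$ of $A_W$, take $G$ from Lemma~\ref{lem:good} with
$\xi=(aa^\top,0)$. For $v\in G$ we have $w\gtrsim1$ and
$\langle a,v\rangle^2\gtrsim|a|^2$, and the short vectors in $G$ still have
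$q_W$-mass $\gtrsim1$. Summing over the rows, the expectation is
$\gtrsim\|A_W\|_F^2\gtrsim V(W)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

The algorithm uses $k$ real samples and $M(k+1)$ updates, so the stated counts
follow from \eqref{eq:params}.

Let round $t$ take $W_{t-1}$ to $W_t$, using the Discriminator matrix $A_t$ and
the vector $v_t=W_{t-1}z_t$. Say that it \emph{fails} if
(i) $W_{t-1}\notin\K$, or else
(ii) $\|A_t-A_{W_{t-1}}\|_F>\delta$, or else
(iii) $v_t$ is not short.
Put $V_0=V(I)\le c^2$. If none of the rounds $1,\dots,t$ fails, put
\[
V_t=V(W_t),\qquad N_t=2\gamma|(A_t-A_{W_{t-1}})v_t|^2,
\]
and otherwise put $V_t=N_t=0$. Apply Lemma~\ref{lem:gen} conditionally on
everything drawn before $z_t$, and note that $\E|BWz|^2=\|BW\|_F^2$ for any
matrix $B$. This gives
\[
V_t\le V_{t-1}+N_t,\qquad
\E V_t\le(1-\kappa\gamma)\,\E V_{t-1}+\E N_t,\qquad
\E N_t\lesssim\gamma\delta^2 .
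\]
Let $N=\sum_tN_t$. Since $\gamma M=L$ and $\delta=\eps/L$,
\[
\E N\lesssim\eps^2/L,\qquad \E V_M\le e^{-\kappa L}c^2+\E N\lesssim\eps^2/L .
\]

By Proposition~\ref{prop:disc} and a union bound over the rounds, a failure of
type (ii) or (iii) has negligible probability. If the first failure has type (i)
and occurs in round $t$, then $c^2+1<V_{t-1}\le c^2+N$, so $N>1$. By Markov's
inequality, the events $N>1$ and $V_M>\eps^2$ each have probability $O(1/L)$.
Hence, with probability $1-O(1/L)\ge99\%$, no round fails and $V(W_M)\le\eps^2$.
Applying $\phi$ cannot increase total variation distance, so on this event
\[
\dtv\bigl(p(W_M,\phi),p(W_*,\phi)\bigr)\le\dtv(q_{W_M},q_*)\le\sqrt{V(W_M)/2}\le\eps .
\]
This proves the theorem. \qed

\begin{thebibliography}{DGTZ18}

\bibitem[AKKS20]{AKKS} A.~Agarwal, S.~Kakade, A.~Krishnamurthy and W.~Sun.
FLAMBE: Structural complexity and representation learning of low rank MDPs.
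\emph{NeurIPS}, 2020.

\bibitem[BC91]{BC} A.~Barron and T.~Cover.
Minimum complexity density estimation.
\emph{IEEE Transactions on Information Theory} 37, 1991.

\bibitem[CW01]{CW} A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in
$\R^n$. \emph{Mathematical Research Letters} 8, 2001.

\bibitem[DGTZ18]{DGTZ} C.~Daskalakis, T.~Gouleakis, C.~Tzamos and M.~Zampetakis.
Efficient statistics, in high dimensions, from truncated samples.
\emph{FOCS}, 2018. arXiv:1809.03986.

\bibitem[Ess66]{Esseen} C.-G.~Esseen.
On the Kolmogorov--Rogozin inequality for the concentration function.
\emph{Z.~Wahrscheinlichkeitstheorie verw.\ Gebiete} 5, 1966.

\bibitem[GH10]{GH} M.~Gutmann and A.~Hyv\"arinen.
Noise-contrastive estimation: A new estimation principle for unnormalized
statistical models. \emph{AISTATS}, 2010.

\bibitem[GPM+14]{Goodfellow} I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu,
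D.~Warde-Farley, S.~Ozair, A.~Courville and Y.~Bengio.
Generative adversarial nets. \emph{NIPS}, 2014.

\bibitem[HLR19]{HLR} N.~Harvey, C.~Liaw and S.~Randhawa.
Simple and optimal high-probability bounds for strongly-convex stochastic
gradient descent. arXiv:1909.00843, 2019.

\bibitem[JZ18]{JZ} R.~Johnson and T.~Zhang.
Composite functional gradient learning of generative adversarial models.
\emph{ICML}, 2018. arXiv:1801.06309.

\bibitem[KLT20]{KLT} V.~Kontonis, S.~Liu and C.~Tzamos.
Convergence and sample complexity of SGD in GANs. arXiv:2012.00732, 2020.

\bibitem[KMG23]{KMG} K.~Kim, Y.-A.~Ma and J.~Gardner.
Linear convergence of black-box variational inference: Should we stick the
landing? arXiv:2307.14642, 2023.

\bibitem[LLDD20]{LLDD} Q.~Lei, J.~Lee, A.~Dimakis and C.~Daskalakis.
SGD learns one-layer networks in WGANs. \emph{ICML}, 2020. arXiv:1910.07030.

\bibitem[RWD17]{RWD} G.~Roeder, Y.~Wu and D.~Duvenaud.
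Sticking the landing: Simple, lower-variance gradient estimators for variational
inference. \emph{NIPS}, 2017. arXiv:1703.09194.

\bibitem[YZL23]{YZL} M.~Yi, Z.~Zhu and S.~Liu.
MonoFlow: Rethinking divergence GANs via the perspective of Wasserstein gradient
flows. \emph{ICML}, 2023. arXiv:2302.01075.

\bibitem[Zha06]{Zhang} T.~Zhang.
From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information
complexity density estimation. \emph{Annals of Statistics} 34, 2006.

\end{thebibliography}
\end{document}
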